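# LEAP OR FLOOR: THE FINAL-ITERATE PRECISION LIMIT OF SIGN DESCENT WITH PRESET STEP SIZES ON A NOISY QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign descent on a floating-point grid of spacing $u$ has a noise floor of order $u\sigma/L$, but this is known for general schedules only in a *movement-weighted* average. Whether the floor binds the final iterate was left open. We settle the question for *preset* schedules, fixed before the run, on the instance for which the floor was proved: a one-dimensional quadratic with Gaussian gradient noise. Let the mantissa length $M$ be large, let the optimum have scale $W$, and let $s=\sigma/L\le 2^{M/2}W$. The smallest mean squared final error that a preset schedule started at zero can guarantee is
$$\Theta\big(4^{-M}(W^2+Ms^2)\big),$$
under both round-to-nearest and stochastic rounding. At fixed noise this is $u^2\log(1/u)$ rather than $u$, so the schedule alone asymptotically halves the number of mantissa bits needed. The upper bound is an explicit schedule of length $2^{O(M)}$ for unmodified signSGD, and it needs only upper bounds on $W$ and $s$. Cycles of long steps turn rare sign errors into a threshold gate, and the iterate stores the votes that sharpen the gate to grid resolution. The lower bound shows that, for $s\ge W/\sqrt M$, escaping the floor takes a leap from distance $\Omega(s\sqrt M)$, where the grid is coarser. The constants are very large: the result delimits what can be proved, and is not a training recipe.

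## 1 INTRODUCTION

Training without a master copy rounds the weights after every update. Anonymous (2026), cited below as FD after its title *Freeze or Dither*, proves two lower bounds for this regime. Both concern a quadratic of curvature $L$, gradient noise $\sigma$, and an optimum near which the grid spacing is $u$.

The *representation floor* $u^2/4$ holds for every method at a worst-case optimum. The *noise floor* $C^\star u\sigma/L$, with $C^\star=\sqrt{\pi/2}/2$, is much larger. It holds for sign descent inside a binade, under round-to-nearest (RN) or stochastic rounding (SR), for any predictable schedule, up to a boundary term.

The noise floor weights each iterate by the length of the step taken from it, whereas training returns the last iterate. FD leaves the final-iterate problem open (Remark 6.4, Appendices C.6 and G.3). It observes that a schedule which sees the true error can stop at the best grid point, and argues that no implementable method achieves this gain.

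A data-dependent schedule can hide a master copy in its own memory, so we ask the question for a list of step sizes written down in advance. Such a list appears to have very little power. The update keeps no state, never reads the weight, and receives one noisy bit per step. Can the list beat the noise floor?

**This paper.** It can, and we determine by how much. The principle is *leap or floor*: the final iterate obeys the noise floor unless it arrives by a step so long that its sign is almost surely right, and such a step starts on a coarser part of the grid. Write $s=\sigma/L$ and $u=W2^{-M}$. All results assume a quadratic objective, Gaussian noise, preset schedules and large $M$. The lower bounds take $x_0=0$ and an optimum in the middle half of the binade $[W,2W)$.

**(1) Without leaps the floor holds (Section 4).** Suppose $W/\sqrt M\le s\le2^{M/2}W$ and no step exceeds $\frac12s\sqrt M$. Then the final error is at least $(1-o(1))C^\star us$ at every horizon (Theorem 4.2). Exact RN ties cost at most a factor 10.

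**(2) A new floor for unrestricted steps (Section 4).** For $s\le2^{M/2}W$, every preset schedule has final error $\Omega(4^{-M}(W^2+Ms^2))$ on average over the optimum (Theorem 4.3).

**(3) A schedule that attains it (Sections 5 and 6).** One schedule of length $2^{O(M)}$ reaches error $O(4^{-M}(W^2+Ms^2))$ for every optimum of magnitude at most $2W$ and every positive noise level up to $s$ (Theorem 6.2). With high probability it never triggers rounding. It also serves all coordinates of a separable quadratic at once (Corollary 6.5).

Table 1: **Mean squared error of sign descent on the Gaussian quadratic**, under the hypotheses of the cited theorems.

| Schedules | Error measured at | Floor | Reference |
|---|---|---|---|
| predictable, within a binade | movement-weighted average | $C^\star us$ | FD, Theorem 6.3 |
| arbitrary | final iterate | $\ge u^2/4$ | FD, Theorem 5.1 |
| preset, steps $\le\frac12s\sqrt M$ | final iterate | $\Omega(us)$ | Theorem 4.2 |
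| preset, unrestricted | final iterate | $\Theta(u^2+M4^{-M}s^2)$ | Theorem 6.3 |

## 2 Related work

**Floors for rounded weights.** Li et al. (2017), Ozkara et al. (2025) and Tang et al. (2026) give convergence guarantees with quantized weights. Nikdan et al. (2026) avoid master weights by feeding rounding errors into a momentum buffer. Kim & Park (2026) prove hitting-time and error lower bounds for constant-step gradient descent with SR on fixed-point grids. For signSGD (Bernstein et al., 2018) with rounded weights, the strongest lower bound we know is FD's. Our Lemma 4.1 reuses its two inequalities, on the bias of a noisy sign and on the square of a lattice step, with a truncated potential that allows the iterate to leave the binade.

**Estimation with finite memory.** A time-invariant machine with $K$ states estimates a coin's bias to squared error $\Theta(1/K)$ (Leighton & Rivest, 1986), an analogue of the noise floor. Cover (1969) showed that a clock lets a small machine do much better at testing by waiting for rare events. The closest result to our upper bound is due to Wu et al. (2026): with a clock, $K$ states and $n$ samples, a bounded scalar Gaussian mean can be estimated to squared error $\Theta(n^{-1}+K^{-2})$. Their machine may apply an arbitrary transition table at each step. Here the transition is fixed to be a sign step, and only its length can be chosen. The work lies in extracting a programmable machine from that one control, and Theorem 4.3 shows that the restriction has a cost.

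**Amplification and unusual schedules.** Sharpening an unreliable gate by recursive voting goes back to von Neumann (1956) and Moore & Shannon (1956). Brody & Verbin (2010) study such amplification in small memory. We borrow this idea. Long steps accelerate deterministic gradient descent (Grimmer, 2024), and negative steps make descent–ascent converge (Shugart & Altschuler, 2025). Our steps are all positive, although a pair of them can act as a negative one.

## 3 SETUP

**Storage and update.** We use FD's model. The grid is
$$\mathbb F_M=\{0\}\cup\{\pm2^j(1+k2^{-M}):j\in\mathbb Z,\ 0\le k<2^M\}.$$
The map $Q$ is RN with ties to even, or unbiased SR. Both fix grid points and otherwise return one of the two neighbors. On $f(x)=\frac L2(x-\mu)^2$, sign descent is
$$x_{t+1}=Q(x_t-\eta_t\zeta_t),\qquad \zeta_t=\operatorname{sign}(e_t+s\xi_t),\qquad e_t=x_t-\mu, \tag{1}$$
where $s=\sigma/L>0$ and the $\xi_t$ are independent standard Gaussians. A *preset schedule* is a deterministic finite list $\eta_0,\dots,\eta_{T-1}\ge0$.

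**Wrong signs.** The sign $\zeta_t$ is *wrong* if it differs from the sign of $e_t$. At distance $|e_t|>0$ this has probability $\bar\Phi(|e_t|/s)$, where $\bar\Phi=1-\Phi$. With $\varphi=\Phi'$, we use the standard bounds
$$\frac{\varphi(z)}{z+1}\le\bar\Phi(z)\le\min\Big\{\frac{\varphi(z)}z,\ \frac12e^{-z^2/2}\Big\}\qquad(z>0). \tag{2}$$

**Instances.** Let $W$ be a power of two, $u=W2^{-M}$, and $I=[5W/4,7W/4]$. The quantity of interest is
$$\mathcal R(M,W,s)=\inf_{\text{preset schedules}}\ \sup_{\mu\in I}\ \mathbb E\,e_T^2,\qquad x_0=0.$$
The schedule may depend on $M,W,s$ and $Q$. Its length and step sizes are unrestricted. Throughout, $M$ exceeds a sufficiently large absolute constant, and $c,C$ denote positive absolute constants.

## 4 LOWER BOUNDS: THE FLOOR AND THE PRICE OF A LEAP

In this section $\mu\in I$ and $x_0=0$. Call a step *short* if $\eta_t\le W/M$, and *long* otherwise. Under RN, a step with $\eta_t/u\in\mathbb Z+\frac12$ is a *tie*. Put
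$$F=\big(1-2^{11}us/W^2\big)\,C^\star us.$$
For $s\le2^{M/2}W$ the first factor is $1-O(2^{-M/2})$.

**Lemma 4.1** (short steps do not repair)**.** *Let $W/\sqrt M\le s\le2^{M/2}W$. If the steps $\eta_\tau,\dots,\eta_{T-1}$ of a preset schedule are short, then*
$$\mathbb Ee_T^2\ \ge\ \min\Big\{F,\ \tfrac12\,\mathbb E\min(|e_\tau|,W/16)^2\Big\}.$$
*Under RN with ties among these steps, the bound holds with the right side divided by 10.*

It therefore suffices to examine the last long step. A wrong sign there throws the iterate away from the optimum, and the remaining steps cannot repair the damage without paying the noise floor.

**Theorem 4.2** (final-iterate floor without leaps)**.** *Let $W/\sqrt M\le s\le2^{M/2}W$. Every preset schedule with $\max_t\eta_t\le\frac12s\sqrt M$ has $\mathbb Ee_T^2\ge F$. Under RN with ties the bound is $F/10$.*

**Theorem 4.3** (floor for all preset schedules)**.** *Let $0<s\le2^{M/2}W$ and let $\mu$ be uniform on $I$. Under RN or SR, every preset schedule has*
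$$\mathbb Ee_T^2\ \ge\ c\,4^{-M}(W^2+Ms^2).$$

*Proof idea* (Appendix A). The sign of the last long step is reliable enough only if the step starts at distance $\Omega(s\sqrt M)$. Floating-point numbers there have spacing $\Omega(2^{-M}s\sqrt M)$. The length of the step is fixed in advance, so it lands in one of two translates of that coarse lattice, and a typical optimum is far from both.

By conditioning, Theorem 4.3 also covers random schedules drawn independently of the optimum and the run.

## 5 SIGN DESCENT AS A COMPARATOR

Fix a power of two $R$, and set
$$v=R2^{-M},\qquad \gamma=2^{51}M.$$
Every multiple of $v$ in $[-2R,2R]$ belongs to $\mathbb F_M$. We use only steps that are multiples of $v$, so we first study the *exact chain* $e_{t+1}=e_t-\eta_t\zeta_t$. By symmetry $|e_t|$ is then a Markov chain, and we may assume $e\ge0$ at the start of any sequence of steps.

A *scale* is a multiple $H$ of $2^{11}v$ with $2^{23}v\le H\le R/8$. In this section and in Lemma 6.1 we fix a scale and assume
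$$0<s\le H/\sqrt\gamma. \tag{3}$$
The scale is *tuned* if also $s\ge(1-2^{-12})H/\sqrt\gamma$. A *block* is a finite list of steps in $v\mathbb Z\cap[0,5H]$. No block below depends on $s$ or $\mu$.

We park the iterate near distance $H/4$ from the optimum and call $y=|e|-H/4$ the *register*.

**Definition 5.1** (gate)**.** Let $P:[-H/16,H/16]\to(0,1)$. A *$P$-gate* of reach $A\le H/32$, error $\epsilon$ and length $N$ is a family of blocks $G(b,h)$, each of at most $N$ steps, indexed by $b\in v\mathbb Z$ and $h\in2v\mathbb Z$ with $|b|,|h|\le A$. From any register $|y|\le A$, the output register of $G(b,h)$ must be within total variation $\epsilon$ of
$$y+hZ,\qquad Z\sim\mathrm{Bernoulli}\big(P(y-b)\big).$$
The gate has *slope $\lambda$ at $\Delta$* if the odds $P(y)/(1-P(y))$ are at least $e^{\lambda(y-\Delta)}$ for $y>\Delta$, and at most $e^{\lambda(y-\Delta)}$ for $y<\Delta$.

Thus a gate is a noisy form of the instruction "if $y>b+\Delta$, add $h$."

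Our first gate comes from the three-step cycle $(3H,4H,H)$. For $0<z<H$, and with right signs, it has the two periodic orbits
$$z\to z-3H\to z+H\to z,\qquad z-2H\to z+H\to z-3H\to z-2H. \tag{4}$$
The first orbit passes close enough to the optimum for an occasional wrong sign, and two wrong signs in one cycle transfer it to the second. The second never comes within $H$ of the optimum, so it lasts far longer. The orbit therefore records whether a transfer has occurred, and the transfer rate depends steeply on $z$.

**Lemma 5.2** (a gate from rare errors)**.** *There is a gate of reach $H/32$, error $6e^{-\gamma/128}$ and length at most $12e^{5\gamma/16}$, with slope $\gamma/(4H)$ at a point $\Delta=\Delta(s)\ge0$. If the scale is tuned, then $\Delta\le2^{-10}H$.*

This gate is far too blunt to resolve one grid cell. To sharpen it we need somewhere to store votes. A gate with a sufficiently large shift provides the space: it opens a gap in the set of likely register values, and later gates can read which side of the gap the register is on.

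**Lemma 5.3** (majority in place)**.** *Suppose a $P$-gate has reach $A$, error $\epsilon$, length $N$, and slope $\lambda$ at $\Delta$. Let $r>0$ and $D\in2v\mathbb Z$ satisfy $4r\le D\le A/4$. Then twelve calls to it form a $(3P^2-2P^3)$-gate of reach $A-4D$, error $12\epsilon+13e^{-\lambda r}$, length $12N$, and slope $3\lambda/2$ at the same $\Delta$.*

A sharper gate needs smaller gaps. The space used by successive levels is therefore summable, and the recursion can continue down to the grid.

**Proposition 5.4** (comparator)**.** *For $b\in v\mathbb Z$ and $h\in2v\mathbb Z$ with $|b|,|h|\le H/64$, there is a block $\mathrm{Cmp}(b,h)$ of length at most $2^{7M+4}e^{5\gamma/16}$ with the following property. From any register $|y|\le H/64$, with probability at least $1-2^{-20M}$:*

- *the output is $y$ or $y+h$;*
- *it is $y+h$ if $y\ge b+\Delta+v/8$;*
- *it is $y$ if $y\le b+\Delta-v/8$.*

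*Here $\Delta$ is the point given by Lemma 5.2.*

The proofs are in Appendix B.

## 6 THE FINAL-ITERATE CHARACTERIZATION

The comparator can move the register to within $O(v)$ of $\Delta$. However, $\Delta$ depends on the unknown noise level, and we need to reach $0$.

We cancel the offset by measuring from both sides of the optimum. A step of size $H/2$ crosses the optimum and turns the register $\Delta$ into $-\Delta$. The threshold on the new side is again $\Delta$, so moving halfway toward it gives $0$. These operations can be arranged so that an untuned scale does not undo an earlier success.

**Lemma 6.1** (one stage)**.** *For every scale $H$ there is a block, the* stage *at $H$, with the following property under (3). It ends with $|e|\le2v$, with probability at least $1-2^{-18M}$, in each of these cases:*

*(a) the scale is tuned and initially $|e|\le2R$;*

*(b) initially $|e|\le2v$.*

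Running the stages in increasing order of $H$ removes the need to know $s$.

**Theorem 6.2** (one schedule for all noise levels up to a bound)**.** *There is a preset schedule, depending only on $M$ and $R$, of length $T\le e^{\gamma/3}=2^{O(M)}$ and with steps at most $R$, such that the following holds. Let $|\mu|\le R$, $0<s\le R/(8\sqrt\gamma)$, and $x_0\in v\mathbb Z\cap[-R,R]$. Then iteration (1), under RN or SR, satisfies*
$$\Pr\big(|e_T|>2v\big)\le2^{-10M},\qquad \mathbb Ee_T^2\le5v^2=5R^24^{-M}.$$

**Theorem 6.3** (tight final-iterate floor; both modes)**.** *For $0<s\le2^{M/2}W$, under RN and under SR,*
$$c\,4^{-M}(W^2+Ms^2)\ \le\ \mathcal R(M,W,s)\ \le\ C\,4^{-M}(W^2+Ms^2).$$

*Proof.* The lower bound is Theorem 4.3. For the upper bound, apply Theorem 6.2 with $R$ the least power of two that is at least $\max\{2W,8s\sqrt\gamma\}$. □

When $s\ge W/\sqrt M$, this schedule has steps $O(s\sqrt M)$. By Theorem 4.2, that order of step length is necessary.

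**Corollary 6.4** (mantissa length)**.** *Fix $W$ and $s>0$, and let $\varepsilon\to0$. The least $M$ with $\mathcal R(M,W,s)\le\varepsilon^2$ is*
$$\log_2(1/\varepsilon)+\tfrac12\log_2\log(1/\varepsilon)+O(1).$$
*If steps are limited to $\frac12s\sqrt M$, then $M\ge2\log_2(1/\varepsilon)-O(1)$ is necessary. The $O(1)$ terms may depend on $W$ and $s$.*

**Corollary 6.5** (shared steps, heterogeneous coordinates)**.** *Let $f(x)=\sum_{i\le d}\frac{L_i}2(x_i-\mu_i)^2$, with Gaussian gradient noise independent over time. Suppose $|\mu_i|\le2W$ and $0<\sigma_i/L_i\le s$ for all $i$. A single preset schedule, shared by all coordinates and started at zero, attains*
$$\mathbb E\|x_T-\mu\|^2\le Cd\,4^{-M}(W^2+Ms^2).$$

## 7 Discussion

Theorem 6.3 shows how far FD's bounds extend to the final iterate. The movement weights in the noise floor cannot be removed, even for schedules that see no data. This is consistent with FD's theorem, because our schedule does its moving far from the optimum. In the range of Theorem 6.3, the representation floor has the right order exactly when $s=O(W/\sqrt M)$. For larger noise it can be raised by a factor of order $Ms^2/W^2$, and no further. RN and SR have the same order of error throughout.

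**Limitations.** We chose constants for ease of checking. They give no useful guarantee at the mantissa lengths of hardware formats, and we report no experiments. We have not determined the best exponent in the horizon $2^{O(M)}$. The construction uses Gaussian tails and the symmetry of the quadratic, and it does not cover coupled coordinates. The lower bounds do not cover data-dependent schedules or $s>2^{M/2}W$.

## A Proofs for Section 4

Put $\rho=W/16$ and $\delta=W/M$. Rounding never passes a grid point, and the spacing within $W/4$ of $\mu$ is $u$. Hence
$$|x-\mu|\ge r\ \text{ and }\ r\le W/4\quad\Longrightarrow\quad|Q(x)-\mu|\ge r-u. \tag{5}$$

### A.1 Proof of Lemma 4.1

*The potential.* Let $\psi(e)=\rho^2\sin^2\big(\min\{|e|/\rho,\pi/2\}\big)$. Its derivative is Lipschitz, $\sqrt\psi$ is 1-Lipschitz, and
$$\tfrac12\min(|e|,\rho)^2\le\psi(e)\le e^2,\qquad 0\le e\psi'(e)\le2\psi(e),\qquad \psi''\ge2-4\psi/\rho^2\ \text{ a.e.}$$
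The middle inequality follows from $x\le\tan x$ on $[0,\pi/2)$. Write $X_t=\mathbb E\psi(e_t)$. We show that $X_T\ge\min\{X_\tau,F\}$ in the absence of ties.

*One short step from $|e|\le3\rho$.* The step stays in the binade, so the next error is $e'=e-\zeta d$ with $d\in u\mathbb Z$ and $0\le d\le\delta+u\le\rho/4$. Given the current point, $d$ is independent of $\zeta$. Except at RN ties, its law depends only on the step size.

Between $e$ and $e'$ we have $\psi\le2\psi(e)+2d^2$. Taylor's formula gives
$$\psi(e')\ge\psi(e)-\zeta d\,\psi'(e)+d^2\Big(1-\frac{4\psi(e)}{\rho^2}-\frac{4d^2}{\rho^2}\Big).$$
Since $|\mathbb E\zeta|=|2\Phi(e/s)-1|\le\sqrt{2/\pi}\,|e|/s$, we have $\psi'(e)\,\mathbb E\zeta\le\psi(e)/(C^\star s)$. Define
$$\alpha(d)=\frac d{C^\star s}+\frac{4d^2}{\rho^2}.$$
Because $s\ge W/\sqrt M$, we have $\alpha(d)\le1/20$ for large $M$. Then
$$\mathbb E[\psi(e')\mid e,d]\ \ge\ (1-\alpha(d))\psi(e)+d^2\Big(1-\frac{4d^2}{\rho^2}\Big)\ \ge\ (1-\alpha(d))\psi(e)+\alpha(d)F. \tag{6}$$
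The second inequality is trivial for $d=0$. For $d>0$ it is equivalent to
$$d\Big(1-\frac{4d^2}{\rho^2}-\frac{4F}{\rho^2}\Big)\ge u\Big(1-\frac{8us}{\rho^2}\Big).$$
For $d=u$ this follows from $u^2\le us$ and $F\le us$. For $d\ge2u$ the bracket on the left is at least $1/2$.

*One short step from $|e|>3\rho$.* By (5), $|e'|\ge2\rho$. Thus $\psi(e')=\psi(e)=\rho^2\ge F$, and $\psi(e')\ge(1-\alpha)\psi(e)+\alpha F$ for every $\alpha\in[0,1]$.

*Conclusion without ties.* The number $\alpha_t=\mathbb E\alpha(d)$ depends only on $\eta_t$. Both cases give
$$X_{t+1}\ge(1-\alpha_t)X_t+\alpha_tF\ge\min\{X_t,F\}.$$

*RN with ties.* A step larger than $u/2$ moves points with $|e|\le3\rho$ by one of at most two lengths $d^-\le d^+\le2d^-$. With $\alpha=\alpha(d^-)\ge\alpha(u)$, inequality (6) gives $X_{t+1}\ge(1-4\alpha)X_t+\alpha F$.

A step smaller than $u/2$ leaves $X_t$ unchanged. A step equal to $u/2$ gives $X_{t+1}\ge(1-\alpha(u))X_t$. After it, every reachable point with $|e|\le3\rho$ is even. Further steps of size at most $u/2$ fix those points and bring no odd point into this region. Hence an entire run of steps of size at most $u/2$ costs at most one factor $1-\alpha(u)$.

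Group each step larger than $u/2$ with the run that follows it. The group takes $X$ to at least
$$(1-\alpha)\big((1-4\alpha)X+\alpha F\big)\ge(1-5\alpha)X+5\alpha\cdot F/10.$$
An initial run costs at most a factor 2. Therefore $X_T\ge\min\{X_\tau/2,F/10\}$. □

### A.2 Proof of Theorem 4.2

If there is no long step, apply Lemma 4.1 with $\tau=0$, using $|e_0|\ge\rho$ and $\rho^2/2\ge F$.

Otherwise let $t$ be the index of the last long step. Put $B=\sqrt M/2$ and $Y=\frac12\min(|e_{t+1}|,\rho)^2$. By Lemma 4.1 it suffices to show $\mathbb EY\ge F$.

Suppose $|e_t|\le(B+1)s$. With probability at least $\bar\Phi(B+1)$ the step moves away from $\mu$, and then (5) gives $|e_{t+1}|\ge\delta/2$. By (2), for large $M$,
$$\mathbb E[Y\mid x_t]\ \ge\ \bar\Phi(B+1)\frac{\delta^2}8\ \ge\ W^2e^{-M/8-O(\sqrt M)}\ \ge\ 2^{-M/2}W^2\ \ge\ F. \tag{7}$$
This estimate does not use the bound on step sizes.

Suppose instead that $|e_t|>(B+1)s$. Since $\eta_t\le Bs$, the point before rounding is at distance at least $s\ge\delta$ from $\mu$. Then $Y\ge\delta^2/8\ge F$. □

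### A.3 Proof of Theorem 4.3

Always $\mathbb Ee_T^2\ge\mathbb E\operatorname{dist}(\mu,\mathbb F_M)^2=u^2/12$. This proves the theorem when $s\le2^8W/\sqrt M$.

Assume $s>2^8W/\sqrt M$. It suffices to prove a lower bound of order $4^{-M}Ms^2$. Since $s\le2^{M/2}W$, we have $F\ge4^{-M}Ms^2$ for large $M$. If there is no long step, we conclude as in A.2. Otherwise define $t$, $B$ and $Y$ as there.

Let $\omega$ be the grid spacing at $Bs/2$. It is a power of two with $2^{-M-2}Bs<\omega\le2^{-M-1}Bs$, so $32u\le\omega\le\rho$. Define
$$S=(\omega\mathbb Z+\eta_t)\cup(\omega\mathbb Z-\eta_t).$$
This set does not depend on $\mu$. It has at most two points per period $\omega$, and $\omega$ divides the length of $I$. Hence $\operatorname{dist}(\mu,S)\ge\omega/8$ with probability at least $1/2$. Fix such a $\mu$.

If $|e_t|\le(B+1)s$, then (7) applies. Otherwise $|x_t|\ge Bs-2W\ge Bs/2$, so $x_t\in\omega\mathbb Z$. The point before rounding lies in $S$ for either sign. By (5), $|e_{t+1}|\ge\omega/16$, and so $Y\ge\omega^2/512$.

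Lemma 4.1 now gives, for this $\mu$,
$$\mathbb Ee_T^2\ \ge\ \tfrac1{10}\min\{F,\omega^2/512\}\ \ge\ c\,4^{-M}Ms^2.$$
Averaging over $\mu$ loses at most a factor 2. □

## B Proofs for Section 5

For $b\in v\mathbb Z$ with $|b|\le H$, let $\mathrm{Shift}(b)$ be the block $(4H-b,\,4H)$. If both signs are right, it takes $e\in[H/8,3H/8]$ to $e+b$. Both signs are read at distance at least $H/8$. By (2) and (3), any such sign is wrong with probability at most $\frac12e^{-\gamma/128}$.

### B.1 Proof of Lemma 5.2

*The block.* Let $n=\lceil e^{5\gamma/16}\rceil$. Define $G(b,h)$ to consist of:

1. $\mathrm{Shift}(-b)$;
2. $n$ repetitions of the cycle $(3H,4H,H)$;
3. two steps of size $H+h/2$;
4. $\mathrm{Shift}(b)$.

Its length is $3n+6\le12e^{5\gamma/16}$.

*Its action.* Consider a modified chain in which the six signs outside part 2 are forced to be right, as is every sign in part 2 read at distance at least $H$.

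Part 1 takes $e=H/4+y$ to $z=H/4+y-b\in[3H/16,5H/16]$. A cycle that starts at $z$ returns to $z$ if its first sign is right, by (4). If that sign is wrong, the first two steps are $z\to z+3H\to z-H$. The third step then returns to $z$ if its sign is right, and goes to $z-2H$ if it is wrong. A cycle that starts at $z-2H$ returns there.

Thus part 2 ends at $z-2HZ$, where $Z$ is Bernoulli with mean $P(y-b)$ and
$$P(y)=1-(1-p(y))^n,\qquad p(y)=\bar\Phi\Big(\frac{H/4+y}s\Big)\,\bar\Phi\Big(\frac{3H/4-y}s\Big).$$
Part 3 acts in the two cases by
$$z\to z-H-h/2\to z,\qquad z-2H\to z-H+h/2\to z+h.$$
Part 4 then leaves the register at $y+hZ$.

The six signs outside part 2 are all read at distance at least $H/8$. The modified and exact chains can therefore be coupled to disagree with probability at most
$$3e^{-\gamma/128}+\tfrac32ne^{-\gamma/2}\le6e^{-\gamma/128}.$$

*The slope.* By (2), $z\le\varphi(z)/\bar\Phi(z)\le z+1$. For $|y|\le H/16$ this gives
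$$(\log p)'(y)\ \ge\ \frac1s\Big(\frac{H/2-2y}s-1\Big)\ \ge\ \frac H{4s^2}\ \ge\ \frac\gamma{4H}.$$
The odds of $P$ equal $(1-p)^{-n}-1$. This is a convex function of $p$ that vanishes at zero, so its ratio to $p$ is nondecreasing. The logarithm of the odds therefore has derivative at least $\gamma/(4H)$ in $y$.

*The threshold.* We have $(H/4+y)^2+(3H/4-y)^2=\frac58H^2-Hy+2y^2$. By (2), $p(0)\le\frac14e^{-5\gamma/16}$, so $P(0)\le np(0)\le\frac12$. Define
$$\Delta=\max\{y\in[0,H/16]:P(y)\le\tfrac12\}.$$
Either $P(\Delta)=\frac12$ or $\Delta$ is the right endpoint of the domain. In both cases $P$ has slope $\gamma/(4H)$ at $\Delta$.

Now suppose the scale is tuned, and put $\kappa=2^{-10}$, so that $s\ge(1-\kappa/4)H/\sqrt\gamma$. At $y=\kappa H$,
$$\frac{\frac58H^2-Hy+2y^2}{2s^2}\ \le\ \frac{5\gamma}{16}\cdot\frac{1-\kappa}{1-\kappa/2}\ \le\ \frac{5\gamma}{16}\Big(1-\frac\kappa2\Big).$$
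Both arguments of $\bar\Phi$ in $p(\kappa H)$ are at most $\sqrt\gamma$. Hence (2) gives
$$np(\kappa H)\ \ge\ \frac{e^{5\gamma\kappa/32}}{2\pi(1+\sqrt\gamma)^2}\ \ge\ 1.$$
So $P(\kappa H)\ge1-e^{-1}>\frac12$, and $\Delta\le\kappa H$. □

### B.2 Proof of Lemma 5.3

Write $[i,\pm]$ for the call $G(b+iD,\pm D)$. The new block consists of these twelve calls, in order.

| Part | Calls |
|---|---|
| first vote | $[0,+]$ |
| second vote | $[1,+];\quad[0,+],\ [\frac32,-]$ |
| third vote | $[2,+];\quad[1,+],\ [\frac52,-];\quad[0,+],\ [\frac32,-]$ |
| readout | $[\frac52,-],\quad[\frac12,-],\quad G(b+D/2,\ h-D)$ |

Regard the last call as having index $i=\frac12$. First treat every call as having its ideal Bernoulli law, and say that it *fires* when its Bernoulli variable equals 1.

Before each call the register is $y+jD$ for an integer $j$, initially $0$. Put $w=y-b-\Delta$. A call of index $i$ sees the offset $w+(j-i)D$ from its threshold. If the offset has magnitude at least $r$, the call fires exactly when the offset is positive, except with probability $e^{-\lambda r}$. Force all such calls to behave in this way.

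*Case $|w|\le r$.* A call with $i\ne j$ has offset of magnitude at least $D/2-r\ge r$, so it fires exactly when $j>i$. A call with $i=j$ is a fresh vote with probability $P(y-b)$.

Consider a pair $[i,+],[i+\frac32,-]$ with $i$ an integer.

- If $j<i$, neither call fires.
- If $j>i$, both fire and $j$ is unchanged.
- If $j=i$, the first call adds a fresh vote to $j$, and the second does not fire.

The first call of each vote handles the largest possible value of $j$. The pairs handle the other values in decreasing order. Each of the first three rows therefore adds exactly one independent vote, and after them $j$ is $\mathrm{Binomial}(3,P(y-b))$.

The first two readout calls send $j=0,1,2,3$ to $0,0,1,1$. The last call leaves $y$ if $j=0$ and produces $y+h$ if $j=1$. This is the required law.

*Case $w>r$.* Every call fires. Indeed, the values of $j$ before the successive calls are
$$0,\ 1,\ 2,\ 3,\ 2,\ 3,\ 4,\ 3,\ 4,\ 3,\ 2,\ 1,$$
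and each is at least the index of its call. The output is $y+h$. The target law gives this output probability $3P^2-2P^3\ge P\ge1-e^{-\lambda r}$.

*Case $w<-r$.* All indices are nonnegative, so no call fires and the output is $y$. Again this is within $e^{-\lambda r}$ of the target law.

*Reach and error.* In every case $0\le j\le4$. If $|y|,|b|,|h|\le A-4D$, all calls are within reach $A$. Couple the real and idealized runs call by call. Each call contributes at most $\epsilon+e^{-\lambda r}$, and comparison with the target law contributes at most $e^{-\lambda r}$.

*Slope.* If $P$ has odds $o$, then $3P^2-2P^3$ has odds
$$\frac{o^2(o+3)}{3o+1}=o^{3/2}\Big(1+\frac{(\sqrt o-1)^3}{3o+1}\Big).$$
This is at least $o^{3/2}$ for $o\ge1$ and at most $o^{3/2}$ for $o\le1$. □

### B.3 Proof of Proposition 5.4

Let $r_j=(2/3)^j2^{-13}H$, and let $D_j$ be the least multiple of $2v$ that is at least $4r_j$. Let $J$ be the first index with $r_J\le v/8$. Then $(3/2)^J\le H/v\le2^M$, so $J\le2\log_2(H/v)$ and $12^J\le2^{7M}$.

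Start from Lemma 5.2 and apply Lemma 5.3 with $(r_j,D_j)$ for $j=0,\dots,J-1$. The total loss of reach is
$$\sum_{j<J}4D_j\ \le\ 48\cdot2^{-13}H+8vJ\ \le\ H/64,$$
where we used $H/v\ge2^{23}$. Every application is thus permitted, and the final reach is at least $H/64$.

The slope at level $j$ is $\lambda_j=(3/2)^j\gamma/(4H)$. Hence $e^{-\lambda_jr_j}$ equals $\epsilon_*:=e^{-2^{-15}\gamma}$ at every level. The errors satisfy $\epsilon_0\le6\epsilon_*$ and
$$\epsilon_{j+1}+2\epsilon_*\le12(\epsilon_j+2\epsilon_*).$$

Take $\mathrm{Cmp}$ to be the gate at level $J$. Its failure probability is at most $\epsilon_J+\epsilon_*\le2^{7M+3}\epsilon_*\le2^{-20M}$. Its length is at most $12^{J+1}e^{5\gamma/16}\le2^{7M+4}e^{5\gamma/16}$. □

## C Proofs for Section 6

### C.1 Proof of Lemma 6.1

*The block.* Put $a=2^{-10}H$ and $m=2a/v$. Then $a$ is a multiple of $2v$, and $a\ge2^{13}v$. Let $\mathrm{Lift}(b)$ be $\mathrm{Cmp}(b,-2v)$ followed by $\mathrm{Shift}(2v)$. When these succeed, the register either rises by $2v$ or stays fixed. Moreover,
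$$\text{it rises only if }y<b+\Delta+v/8,\qquad\text{it stays only if }y>b+\Delta-v/8. \tag{8}$$

The stage consists of:

1. $2^{M+1}$ steps of size $a/2$;
2. one step of size $H/4$;
3. $m$ repetitions of $\mathrm{Lift}(a)$;
4. one step of size $H/2$;
5. $\mathrm{Lift}(a-v-2vi)$ for $i=0,\dots,m-1$;
6. one step of size $H/4$.

*The good event.* Assume that part 1 has no wrong sign at distance at least $a/4$, that every comparator succeeds, and that all remaining signs in parts 3–6 are right.

These are at most $2^{M+2}$ requirements. Given the earlier ones, each fails with probability at most $2^{-20M}$. For part 1 this follows from $a/(4s)\ge2^{-12}\sqrt\gamma$. For the later parts, the analysis below keeps all registers and thresholds below $6a<H/64$ in magnitude. Proposition 5.4 therefore applies, and the remaining signs are read at distance at least $H/8$. The total failure probability is at most $2^{-18M}$.

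*Parts 1 and 2.* While $|e|>a$, each step reduces $|e|$ by $a/2\ge v$. Once $|e|\le a$, it remains so. Hence part 1 ends with $|e|\le a$.

In case (b), one step takes $e$ to $e-\zeta a/2$, at distance at least $a/4$, and the next step undoes it. Part 1 has even length, so it leaves $e$ unchanged.

For either sign, part 2 produces a register $y_0$ with $|y_0|=|e|$. Thus $|y_0|\le a$ in both cases, and $|y_0|\le2v$ in case (b).

*Part 3.* Put $\theta=a+\Delta$. Since $\Delta\ge0$, we have $\theta\ge|y_0|$. Let $k_1\le m$ be the number of rises, and let $y_1=y_0+2vk_1$. By (8),
$$y_1\le\theta+\tfrac{17}8v,\qquad\text{and}\qquad y_1\ge\theta-\tfrac18v\ \text{ if }k_1<m. \tag{9}$$

*Parts 4 and 5.* Part 4 takes $e=H/4+y_1$ to $-H/4+y_1$, so the register becomes $-y_1$. In part 5 the threshold falls by $2v$ at each call. By (8), once the register stays, it never rises again. Let $k_2\le m$ be the number of rises. The final register is
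$$y_2=-y_1+2vk_2=-y_0+2v(k_2-k_1). \tag{10}$$

Apply (8) to the call $i=k_2-1$, and, if $k_2<m$, to the call $i=k_2$. This gives
$$4vk_2\le\theta+y_1+\tfrac{25}8v,\qquad\text{and}\qquad 4vk_2\ge\theta+y_1-\tfrac98v\ \text{ if }k_2<m. \tag{11}$$
The first inequality also holds when $k_2=0$, because $\theta+y_1\ge0$.

Since $2y_2=4vk_2-2y_1$, equations (9)–(11) imply:

- if $k_1<m$ then $y_2\le\frac{13}8v$, and if $k_1=m$ then $y_2\le-y_0$;
- if $k_2<m$ then $y_2\ge-\frac{13}8v$, and if $k_2=m$ then $y_2\ge-y_0$.

In case (b), these bounds give $|y_2|\le2v$ whatever the value of $\Delta$.

In case (a), Lemma 5.2 gives $\theta\le2a$. By (9), $y_1<3a\le y_0+2vm$, so $k_1<m$. By (11), $4vk_2<8a=4vm$, so $k_2<m$. Again $|y_2|\le2v$.

*Part 6.* This step ends with $|e|=|y_2|\le2v$. □

### C.2 Proof of Theorem 6.2

*The schedule.* Begin with a prelude of $2^{M+1}$ steps of size $v$. Then run the stages at
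$$H_k=2^{11}kv,\qquad k=2^{12},\ 2^{12}+1,\ \dots,\ 2^{M-14},$$
in this order. The last scale is $R/8$, so all steps are at most $5R/8$. There are fewer than $2^M$ stages, each with fewer than $2^M$ comparators. Thus $T\le2^{10M}e^{5\gamma/16}\le e^{\gamma/3}$.

*Confinement.* Drive the exact chain and iteration (1) with the same noise. Except with probability $Te^{-\gamma/2}\le e^{-\gamma/6}$, the exact chain has no wrong sign at distance at least $R/8$.

On this event its iterates stay in the convex hull of $x_0$ and $[\mu-3R/4,\mu+3R/4]$. In particular $|e_t|\le2R$, and all iterates are multiples of $v$ in $[-2R,2R]$. They belong to $\mathbb F_M$, so no rounding occurs and the two processes agree.

*Accuracy for small noise.* Suppose $s\le2^{23}v/\sqrt\gamma$. A sign read at distance at least $v$ is wrong with probability at most $e^{-2^{-47}\gamma}=e^{-16M}$. If the prelude has no such wrong sign, then $|e|$ falls to at most $2v$ and stays there during the prelude. Every scale satisfies (3), so Lemma 6.1(b) applies to every stage.

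*Accuracy for larger noise.* Otherwise let $k>2^{12}$ be the first index with $s\le H_k/\sqrt\gamma$. Since $H_{k-1}\ge(1-2^{-12})H_k$, the scale $H_k$ is tuned. By confinement, its stage starts with $|e|\le2R$. Lemma 6.1(a) applies to this stage, and Lemma 6.1(b) applies to all later ones.

In both cases, a union bound shows that the event $E=\{|e_T|>2v\}$ has probability at most $2^{-10M}$ for iteration (1).

*The second moment.* Let $z\ge2R$, and suppose (1) has no wrong sign at distance at least $z$. From a point with $|e_t|<z$, the next point has magnitude at most $2z$ before rounding and at most $5z/2$ after it. From a point with $|e_t|\ge z$, we have $|x_t|\ge R\ge\eta_t$ and the step is directed toward zero, so $|x_{t+1}|\le|x_t|$.

By induction $|x_T|\le5z/2$, and so $|e_T|\le3z$. Therefore $\Pr(|e_T|>3z)\le Te^{-z^2/(2s^2)}$ for every $z\ge2R$. Integrating the tail gives
$$\mathbb E[e_T^2;E]\ \le\ 36R^2\Pr(E)+\int_{2R}^\infty18z\,Te^{-z^2/(2s^2)}\,dz\ \le\ 36R^22^{-10M}+18s^2Te^{-128\gamma}\ \le\ v^2.$$
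The complement of $E$ contributes at most $4v^2$. □

### C.3 Proofs of Corollaries 6.4 and 6.5

For Corollary 6.4, the representation floor forces $M\to\infty$ as $\varepsilon\to0$. With $W$ and $s$ fixed, Theorems 4.2 and 6.3 then apply. The first claim follows by solving $M4^{-M}=\Theta(\varepsilon^2)$. The second follows from $2^{-M}=O(\varepsilon^2)$.

For Corollary 6.5, choose $R$ as in the proof of Theorem 6.3. The schedule is preset, so each coordinate follows (1) with its own $\mu_i$ and its own noise level $\sigma_i/L_i$. Apply Theorem 6.2 to each coordinate and sum. □
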